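# ADDITIVE SHARES OF THE NOISE OF THE SMALLEST DATABASE WITHOUT COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## FIELD OF THE WORK

This paper concerns multiparty differential privacy. It asks whether database owners who keep their sizes secret, and who do not communicate, can produce additive shares of noise calibrated to the smallest database.

## BACKGROUND OF THE WORK

Suppose that $K$ hospitals each train a classifier and wish to publish the average. A patient has the most influence when the patient's hospital is small, so the smallest database sets the noise.

The patent [1] observes that perturbing each classifier separately does not yield this noise. Its protocol locates the smallest database through permutations, homomorphic encryption and secure comparisons, and ends with additive shares of that database's noise. Later work lowered the noise by a factor $K$, still using secure computation [2].

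Other methods of distributed noise generation either interact [3] or add independent or correlated noise whose scale is arranged beforehand [4]. With secret sizes, a small hospital cannot tell whether it is the only small one. It must be prepared to supply all the noise, and $K$ small hospitals then supply $\sqrt K$ times too much. Variances add, whereas the task calls for a maximum.

Quantum resources have been studied for secure summation [5], two-party differential privacy [6] and private sensor networks [7]. To my knowledge, it has not been asked whether any resource distributed in advance can replace the comparisons in [1].

## SUMMARY OF THE WORK

Throughout, each owner sends one vector, and the curator adds the vectors modulo a power of two, $M$. In this model no classical resource can replace the comparisons, but entanglement can.

The idea is that erasing quantum coherence twice has the same effect as erasing it once. Each owner dephases a shared state at a resolution set by its own database size. Only the finest resolution matters, and the disturbance that it causes in the Fourier basis is the noise.

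This gives pure differential privacy against the curator. The error at 95% confidence is within an absolute constant of a trusted curator's, for every $K$ and every dimension. Every classical protocol loses a factor of order $\sqrt K$, provided that the modulus is large and the possible sensitivities differ by a factor $K$.

The entangled noise has heavy tails, and this is unavoidable. When one possible input asks for no noise, the families of laws that any number of owners can share are exactly those arising from nested random partitions. Laplace noise of scale small compared with $M$ is excluded.

### Definitions

Let $G=\mathbb Z_M^d$ and $0<\epsilon\le1$. For $x\in G$, $|x|$ is the Euclidean length of its shortest integer representative. Write $e(t)=\exp(2\pi it/M)$ and $\hat\mu(a)=\sum_x\mu(x)e(a\cdot x)$.

An *input* of owner $j$ is a value $v_j\in G$ and a sensitivity $\Delta_j$ from a public finite set $\mathcal D\subset[3000\sqrt d,\infty)$. The lower limit says only that the grid is fine.

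In a *protocol*, each owner uses its input and its part of a resource to choose a message $m_j\in G$. The resource is independent of the inputs and is not given to the curator. The *result* is $\sum m_j$, and the *noise* is $N=\sum m_j-\sum v_j$.

A protocol is *classical* if its resource consists of arbitrarily correlated random variables. It is *entangled* if the resource may also include a quantum state, measured locally.

A protocol is *private* if, for all fixed sensitivities, moving one $v_j$ by at most $\Delta_j$ changes the probability of every transcript $(m_1,\dots,m_K)$ by a factor at most $e^\epsilon$.

The *benchmark* of an input vector is $b=d\max_j\Delta_j/\epsilon$. A protocol has *95% overhead* $H$ if $P(|N|>Hb)\le1/20$ on all inputs. *Mean overhead* and *RMS overhead* are defined by $E|N|\le Hb$ and $E|N|^2\le H^2b^2$.

The lower bounds assume

$$K\ge2,\qquad \mathcal D\ni\Delta,\Delta_0\ \text{ with }\ \Delta\ge K\Delta_0,\qquad M\ge4Kd\Delta/\epsilon. \tag{$*$}$$

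## BRIEF DESCRIPTION OF THE TABLE

The table gives the least overhead of a private protocol under $(*)$. All implied constants are absolute.

| Resource | 95% | Mean | RMS |
|---|---|---|---|
| Trusted curator | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Classical | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |
| Entangled | $\Theta(1)$ | $\Omega(\log K)$, $O(\log M)$ | $\Theta(\sqrt K)$ |

The two bounds on the entangled mean match when $M\le K^{O(1)}$.

## DETAILED DESCRIPTION OF THE PROTOCOL

### Determining Classifiers Locally

Owner $j$ has $n_j\le\bar n$ entries, with $\bar n$ public, features in the Euclidean unit ball and labels $\pm1$. As in [1], it computes

$$w_j=\arg\min_w\ \frac1{n_j}\sum_i\log(1+e^{-y_iw\cdot x_i})+\lambda\|w\|^2 .$$

Then $\|w_j\|\le1/\lambda$, and replacing one entry moves $w_j$ by at most $2/(n_j\lambda)$ in Euclidean norm [8].

Put $\kappa=3000K\bar n\lambda\sqrt d$, and let $M$ be the least power of two that is at least $8K\kappa/\lambda$. The owner rounds $\kappa w_j$ to an integer vector $v_j$ and sets $\Delta_j=4\kappa/(n_j\lambda)$.

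### Distributing a Chain of Partitions

Let $\mu_0=\delta_0,\mu_1,\dots,\mu_L$ be laws on $G$. A *chain* for these laws is a random sequence of partitions $\Pi_0,\dots,\Pi_L$ of $G$, each refining its predecessor, such that

$$P(a\text{ and }a'\text{ lie in one cell of }\Pi_\ell)=\hat\mu_\ell(a-a'). \tag{1}$$

For intuition, cutting the real line at Poisson points of rate $s$ keeps two points at distance $t$ together with probability $e^{-st}$. This is the characteristic function of Cauchy noise of scale $s$. Partitions are used in this way to represent kernels in [9].

Before the inputs exist, the owners receive a common sample of the chain in Lemma 1. Each also receives one register of the generalized Greenberger–Horne–Zeilinger state

$$|G|^{-1/2}\sum_{a\in G}|a\rangle^{\otimes K}.$$

### Producing the Additive Shares

Owner $j$ takes as its *level* the least integer $\ell_j$ with $2^{\ell_j}\ge\sqrt{d+1}\,\Delta_j/\epsilon$. It then performs four steps.

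1. Assign independent, private, uniform signs to the cells of $\Pi_{\ell_j}$.
2. Multiply $|a\rangle$ by the sign $\sigma_j(a)$ of the cell containing $a$.
3. Measure in the basis $|G|^{-1/2}\sum_a e(-a\cdot\eta)|a\rangle$, $\eta\in G$, obtaining $\eta_j$.
4. Send $m_j=v_j+\eta_j$.

Without steps 1 and 2, this is the familiar way of obtaining zero-sum masks from such a state (compare [5]). The curator publishes the shortest representative of $\sum m_j$, divided by $\kappa K$.

## EFFECT OF THE WORK

Each owner uses $d\log_2M$ qubits and sends that many classical bits. No sizes are compared. The transcript is a uniformly random sharing of the noisy sum, and the noise law depends on the sizes only through the level of the smallest database.

The results have the following limits.

- Privacy is proved against the curator, with ideal devices, and not against coalitions of owners.
- The partitions are tables of size $M^d$, and computational efficiency is not claimed.
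- The lower bounds concern arbitrary values $v_j$ and decoding by addition. With longer messages and an arbitrary decoder, classical private simultaneous messages can compute any function [10].

## APPENDIX A

## Proofs for the Non-Communicating Setting

By purification and Naimark dilation, an entangled protocol is given by a unit vector $\psi$ in a tensor product and a projective measurement for each owner and input. A measurement $\{P(\eta)\}_{\eta\in G}$ defines a unitary representation $a\mapsto\sum_\eta e(a\cdot\eta)P(\eta)$ of $G$. Operators of different owners commute.

Write $\operatorname{Re}R=(R+R^*)/2$. For unitaries $R,R'$ we have $\|(RR'-I)\xi\|\le\|(R-I)\xi\|+\|(R'-I)\xi\|$. Squaring gives

$$I-\operatorname{Re}(RR')\le2(I-\operatorname{Re}R)+2(I-\operatorname{Re}R'). \tag{2}$$

### Proof of Correctness

**Theorem 1.** *For laws $\mu_0=\delta_0,\mu_1,\dots,\mu_L$ on $G$, the following are equivalent.*

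*(a) For every $K$, non-communicating entangled owners with arbitrary levels $\ell_j\in\{0,\dots,L\}$ can output shares whose sum has law $\mu_{\max_j\ell_j}$.*

*(b) The laws have a chain.*

*Given a chain, steps 1–3 produce shares with*

$$P(\eta_1,\dots,\eta_K)=|G|^{1-K}\mu_{\max_j\ell_j}\Big(\sum_j\eta_j\Big). \tag{3}$$

*Proof.* Assume (b). Put $\ell=\max\ell_j$, $\sigma=\prod\sigma_j$ and $\eta=\sum\eta_j$. Given the signs, the outcome has probability

$$|G|^{-K-1}\sum_{a,a'}\sigma(a)\sigma(a')\,e((a-a')\cdot\eta).$$

Averaged over the signs, $\sigma(a)\sigma(a')$ is $1$ if no owner's partition separates $a$ from $a'$, and $0$ otherwise. By nesting, this is the indicator that they share a cell of $\Pi_\ell$. Now use (1) and Fourier inversion, noting that $\mu_\ell$ is symmetric because $\hat\mu_\ell$ is real. This gives (3).

Assume (a). The proof uses the known principle that averages over many sites behave classically [11]. For each $K$, let $U_{j,\ell}$ be the representation of owner $j$ at level $\ell$, and put

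$$R_{j,\ell}(a,a')=U_{j,0}(-a)\,U_{j,\ell}(a-a')\,U_{j,0}(a').$$

These unitaries satisfy $R(a,a)=I$, $R(a,a')^*=R(a',a)$ and $R(a,a')R(a',a'')=R(a,a'')$. Also $R_{j,0}=I$. Since $\mu_0=\delta_0$, every $\prod_jU_{j,0}(a)$ fixes $\psi$. Hence

$$\Big\langle\psi,\prod_jR_{j,\ell_j}(a,a')\psi\Big\rangle=\hat\mu_{\max\ell_j}(a-a'). \tag{4}$$

The contractions $A_\ell(a,a')=K^{-1}\sum_jR_{j,\ell}(a,a')$ form a family closed under adjoints, with commutators of norm at most $2/K$. Regard them as sequences in $K$, modulo sequences whose norms tend to zero. They generate a commutative unital $C^*$-algebra. An ultrafilter limit of $\langle\psi,\cdot\,\psi\rangle$ is a state on this algebra. By the Gelfand and Riesz theorems, the $A_\ell(a,a')$ become random variables $\alpha_\ell(a,a')$ in the closed unit disc, on one probability space.

Declare $a\sim_\ell a'$ when $\alpha_\ell(a,a')=1$. This relation is reflexive and symmetric. It is transitive because (2), averaged over $j$, passes to the limit.

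Fix $a,a'$ and $k,k'\ge1$. In the expansion of $A_\ell^kA_{\ell'}^{k'}$, only a fraction $O(1/K)$ of the terms repeat an owner. So (4) gives

$$E[\alpha_\ell^k\alpha_{\ell'}^{k'}]=\hat\mu_{\max(\ell,\ell')}(a-a').$$

On the closed disc, the Cesàro means of $z^k$ converge boundedly to the indicator of $z=1$. Therefore

$$P(a\sim_\ell a'\text{ and }a\sim_{\ell'}a')=\hat\mu_{\max(\ell,\ell')}(a-a').$$

The case $\ell=\ell'$ is (1). The case $\ell<\ell'$ shows that the partitions are almost surely nested. ∎

By (1), $1-\hat\mu_\ell$ must be subadditive, as in Charikar's condition for locality-sensitive hashing [12]. Discrete Laplace noise modulo $M$ has $\hat\mu(a)=1/(1+\gamma\sin^2(\pi a/M))$ for some $\gamma>0$. If $M\ge8$ and $\gamma\sin^2(\pi/M)\le1/3$, then $1-\hat\mu(2)>2(1-\hat\mu(1))$. Such noise therefore belongs to no family satisfying (a).

### Proof of Differential Privacy

**Lemma 1.** *For every $L$ there are laws $\mu_1,\dots,\mu_L$ with a chain such that, for $\ell\ge1$, all $x,v\in G$ and all $T>0$,*

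$$\mu_\ell(x+v)\le\exp\big(2^{-\ell}\sqrt{d+1}\,|v|\big)\mu_\ell(x),\qquad \mu_\ell\{|x|>T\}\le\frac{16\sqrt d\,2^\ell+2d}{T}.$$

*Proof.* **A private density.** Let $Z$ be standard Gaussian in $\mathbb R^d$, and let $\zeta$ be independent and uniform on $(0,1)$. The vector $sZ/\zeta$ has the *slash* density

$$f_s(x)\propto\int_0^1u^d e^{-u^2t^2/2}\,du,\qquad t=\|x\|/s .$$

Let $\omega$ be the average of $u^2$ under this integrand, so that $\|\nabla\log f_s\|=t\omega/s$. Clearly $\omega\le1$, and integration by parts gives $t^2\omega\le d+1$. Hence

$$\|\nabla\log f_s\|\le\sqrt{d+1}/s. \tag{5}$$

**Its characteristic function is an overlap.** Let $Q$ be the Gaussian tail function. Craig's formula [13] states that, for $y\ge0$ and a uniform angle $\theta$,

$$2Q(y)=E\exp\big(-y^2/(2\sin^2\theta)\big).$$

Project a uniform point of the unit sphere in $\mathbb R^3$ onto a coordinate plane, and call its polar coordinates $(\rho,\theta)$. They are independent, $\theta$ is uniform, and $\rho|\sin\theta|$ is uniform on $(0,1)$ by Archimedes' theorem. The characteristic function of $sZ/\zeta$ is therefore

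$$g_s(t)=E\,2Q(s\|t\|/\rho).$$

Let $\varphi_\rho$ be the centered Gaussian density with covariance $(\rho/2s)^2I$. Then $2Q(s\|t\|/\rho)=\int\min\{\varphi_\rho(y),\varphi_\rho(y-t)\}\,dy$. Consider the sets

$$E_x=\{(\rho,y,h):0<h<\varphi_\rho(y-x)\},$$

measured by the law of $\rho$ times Lebesgue measure. Each has measure $1$, and $E_x\cap E_{x'}$ has measure $g_s(x-x')$.

**Partitions.** Apply Broder's min-wise hashing [14] to the points $x$ of a finite subset of $\mathbb R^d$. That is, sample repeatedly from the normalized measure on $\bigcup E_x$, and label $x$ by the first sample lying in $E_x$. Two points receive the same label with probability

$$\frac{g_s}{2-g_s}=\sum_{k\ge1}2^{-k}g_s^k,$$

evaluated at their difference. This is the characteristic function of a sum $Y_s$ of independent copies of $sZ/\zeta$. The number of copies is at least $1$ and has mean $2$.

Draw such partitions independently for $s=2,4,\dots,2^L$, and let the $\ell$-th partition be the common refinement of the first $\ell$. The probability of sharing a cell is then the characteristic function of the independent sum $X_\ell=Y_2+Y_4+\dots+Y_{2^\ell}$.

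**Transfer to $G$.** Use the finite set $(2\pi/M)\{0,\dots,M-1\}^d$. Choose a uniform shift $a_0\in G$, send $a$ to $2\pi/M$ times the representative of $a+a_0$, and pull the partitions back.

Suppose a coordinate of $a-a'$ is congruent to $\tau M$, with $0\le\tau<1$. The images then differ in that coordinate by $2\pi\tau$ with probability $1-\tau$, and otherwise by $2\pi(\tau-1)$. These events are independent across coordinates. Put $F(y)=\sin^2(\pi y)/(\pi y)^2$. For real $x$,

$$(1-\tau)e^{2\pi ix\tau}+\tau e^{2\pi ix(\tau-1)}=\sum_{n\in\mathbb Z}F(n-x)e^{2\pi in\tau},$$

by Poisson summation applied to $(1-|\tau|)_+e^{2\pi ix\tau}$. So (1) holds when $\mu_\ell$ is the law, modulo $M$, of the integer vector $\tilde N$ with

$$P(\tilde N=n\mid X_\ell)=\prod_iF(n_i-X_{\ell,i}).$$

**The two bounds.** The mass function of $\tilde N$ is the restriction to $\mathbb Z^d$ of a convolution of $f_{2^\ell}$ with a probability measure. The ratio bound implied by (5) survives convolution, restriction and summation over residue classes. This proves the first inequality.

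Given the numbers of copies and all the $\zeta$'s, $X_\ell$ is centered Gaussian with expected squared norm $d\sum s^2/\zeta^2$, summed over all copies. Since $E\min(1,y^2/\zeta^2)\le2y$ for $y\ge0$,

$$P(\|X_\ell\|>T)\le E\sum\min\Big(1,\frac{ds^2}{\zeta^2T^2}\Big)\le\sum_{i\le\ell}\frac{4\sqrt d\,2^i}{T}\le\frac{8\sqrt d\,2^\ell}{T}.$$

For $T\ge1$ and real $x$,

$$\sum_nF(n-x)\min\Big(1,\frac{(n-x)^2}{T^2}\Big)\le\frac1{\pi^2}\Big(\frac1{T^2}+\frac4T\Big)\le\frac1T.$$

Thus $P(\|\tilde N-X_\ell\|>T)\le d/T$, which is also trivially true for $T<1$. Apply both estimates at $T/2$. ∎

**Theorem 2.** *The entangled protocol is private. On every input,*

$$P(|N|>T)\le48b/T\quad(T>0),\qquad E|N|\le48b(1+\ln M).$$

*Proof.* By (3), the transcript has probability $|G|^{1-K}\mu_\ell(\sum m_j-\sum v_j)$, where $\ell=\max\ell_j$. Since $2^\ell\ge\sqrt{d+1}\,\Delta_j/\epsilon$ for every $j$, Lemma 1 gives privacy.

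Minimality of the levels gives $\sqrt d\,2^\ell\le2\sqrt2\,b$, and $d\le b$. This yields the tail bound. Integrate it up to $M\sqrt d/2$, the largest possible value of $|N|$, to bound the mean. ∎

### Analysis of Excess Error

**Theorem 3.** *The published classifier is $\epsilon$-differentially private under replacement of one entry. With probability at least $1-\beta$, its distance from $K^{-1}\sum w_j$ is at most*

$$\frac{600\,d}{\beta K n_{(1)}\lambda\epsilon},\qquad n_{(1)}=\min_jn_j .$$

*Proof.* Replacing an entry moves $v_j$ by at most $2\kappa/(n_j\lambda)+\sqrt d\le\Delta_j$, so Theorem 2 gives privacy.

Every coordinate of the integer vector $\sum v_j$ has absolute value at most $M/4$. Decoding a coordinate therefore errs by $|N_i|$ if $|N_i|<M/4$, and otherwise by at most $3M/4\le3|N_i|$. The total error is at most $(3|N|+K\sqrt d/2)/(\kappa K)$. Apply Theorem 2 with $b=4d\kappa/(n_{(1)}\lambda\epsilon)$. ∎

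The other upper bounds in the table are standard. Noise with density proportional to $\exp(-\epsilon\|x\|/\Delta)$ [8], rounded to $\mathbb Z^d$, is centered and private for sensitivity $\Delta$. Its RMS length is at most $2d\Delta/\epsilon$. A trusted curator adds it once, for overhead $2$. Classical owners each add their own, for RMS overhead $2\sqrt K$.

For the lower bounds, assume $(*)$ and now fix $b=d\Delta/\epsilon$ and $r=b/3000$. Let $K'$ be the largest power of two not exceeding $K$. Write $|x|'$ for the length of $x$ modulo $M'=M/K'\ge4b$. The next lemma is the packing argument of Hardt and Talwar [15]. It applies to a trusted curator as well, and gives all the $\Omega(1)$ entries.

**Lemma 2.** *In a private protocol, each owner $j$ has a value $v_j^*$ with the following property. If its input is $(\Delta,v_j^*)$ and all others are $(\Delta_0,0)$, then $P(|N|'\le r)\le1/20$.*

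*Proof.* A maximal set with pairwise distances exceeding $3r$ in the ball of radius $b/2$ has at least $500^d$ points, by volume. Round them to $\mathbb Z^d$. Since $\sqrt d\le r$, the rounded points $v$ have norm at most $b$ and pairwise distances exceeding $2r$. The sets $B_v=\{y:|y-v|'\le r\}$ are disjoint.

Each $v$ is reached from $0$ in at most $\lceil2b/\Delta\rceil\le3d/\epsilon$ integer steps of length at most $\Delta/2+\sqrt d\le\Delta$. Writing $P_v$ for the law of the result when $v_j=v$, privacy gives $P_v(B_v)\le e^{3d}P_0(B_v)$. Some $v$ therefore has $P_v(B_v)\le(e^3/500)^d<1/20$. ∎

For $S\subseteq\{1,\dots,K\}$, let $N_S$ be the noise when the owners in $S$ have inputs $(\Delta,v_j^*)$ and the others have $(\Delta_0,0)$. The benchmark is $b$ for nonempty $S$, and at most $b/K$ for $S=\emptyset$. Below, $E_S$ denotes the average over a uniformly random subset.

**Theorem 4.** *Under $(*)$, no private classical protocol has 95% overhead $10^{-5}\sqrt K$.*

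*Proof.* Suppose one does, and put $T=10^{-5}\sqrt K\,b$. Given all the randomness,

$$N_S=N_\emptyset+\sum_{j\in S}X_j,\qquad X_j=N_{\{j\}}-N_\emptyset .$$

Call $j$ *good* if $r/2\le|X_j|\le2T$. With probability at least $19/20$, we have $|N_\emptyset|\le T/K\le r/2$. For each $j$, Lemma 2 and the assumed overhead give $r<|N_{\{j\}}|\le T$ with probability at least $9/10$. By Markov's inequality, at least $K/2$ owners are good with probability at least $1-1/20-1/5=3/4$.

Fix such randomness. Choose $S$ uniformly, and obtain $S'$ by resampling the membership of the good owners. Then $N_S-N_{S'}$ is the reduction modulo $M$ of

$$Y=\sum_{j\text{ good}}\xi_jX_j.$$

Here shortest representatives are used, and the independent $\xi_j$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Expanding the moments gives

$$Kr^2/16\le E\|Y\|^2\le2KT^2,\qquad E\|Y\|^4\le3(E\|Y\|^2)^2 .$$

Since $4T^2\le Kr^2/160$, the Paley–Zygmund inequality gives $P(\|Y\|>2T)\ge0.9^2/3=0.27$. Chebyshev's inequality and $M\ge4Kb$ give $P(\|Y\|\ge M/2)<0.01$. So $|N_S-N_{S'}|>2T$ with probability at least $0.26$, and $|N_S|>T$ with probability at least $0.13$.

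Averaging over the randomness, $E_SP(|N_S|>T)\ge0.0975>1/20$, a contradiction. ∎

Markov's inequality extends this bound to the mean and RMS overheads.

**Theorem 5.** *There is an absolute $c>0$ such that, under $(*)$, every private entangled protocol has mean overhead at least $c\log K$ and RMS overhead at least $c\sqrt K$.*

*Proof.* Let $V_j$ and $U_j$ be the representations associated with $m_j-v_j$ on the inputs $(\Delta_0,0)$ and $(\Delta,v_j^*)$. Put

$$V=\prod_jV_j,\qquad W_j(a)=V_j(-a)U_j(a),\qquad W_S=\prod_{j\in S}W_j,$$

$$\delta_S(a)=\Big\|\prod_{j\in S}U_j(a)\prod_{j\notin S}V_j(a)\,\psi-\psi\Big\|^2=2-2\operatorname{Re}E\,e(a\cdot N_S).$$

By the triangle inequality,

$$\Big|\,\|W_S(a)\psi-\psi\|-\sqrt{\delta_S(a)}\,\Big|\le\sqrt{\delta_\emptyset(a)}. \tag{6}$$

**A doubling inequality.** For $0\le\gamma\le1/2$, define

$$q_j(a)=\tfrac12(I-\operatorname{Re}W_j(a)),\qquad \Phi(a,\gamma)=I-\prod_j(I-\gamma q_j(a)).$$

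Both lie between $0$ and $I$. Abbreviate $q_j=q_j(a)$ and $q_j'=V_j(-a)q_jV_j(a)$. Since $W_j(2a)=[V_j(-a)W_j(a)V_j(a)]\,W_j(a)$, inequality (2) gives $q_j(2a)\le2q_j+2q_j'$. Tensor products of positive operators are monotone, so

$$\begin{aligned}\prod_j\big(I-\tfrac\gamma2q_j(2a)\big)&\ge\prod_j(I-\gamma q_j-\gamma q_j')\\&=E_S\prod_{j\in S}(I-2\gamma q_j)\prod_{j\notin S}(I-2\gamma q_j')\\&\ge\prod_j(I-\gamma q_j)+\prod_j(I-\gamma q_j')-I.\end{aligned}$$

The last step uses $AB\ge A+B-I$ for commuting $0\le A,B\le I$. It applies because $S$ and its complement contain different owners. Thus

$$\Phi(2a,\gamma/2)\le\Phi(a,\gamma)+V(-a)\Phi(a,\gamma)V(a).$$

By induction, for every power of two $p\le K$,

$$\Phi\Big(pa,\frac1{2p}\Big)\le\sum_{l=0}^{p-1}V(-la)\,\Phi(a,\tfrac12)\,V(la). \tag{7}$$

**Evaluating both sides.** Joint diagonalization of the $W_j(a)$ gives

$$E_S\operatorname{Re}W_S=\operatorname{Re}\prod_j\frac{I+W_j}2\le\prod_j(I-q_j)^{1/2}\le\prod_j(I-q_j/2).$$

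With (6), this shows $\langle\psi,\Phi(a,\frac12)\psi\rangle\le E_S\delta_S(a)+\delta_\emptyset(a)$. Since $0\le\Phi\le I$, the expectation of $\Phi(a,\frac12)$ in the state $V(la)\psi$ is at most twice this bound plus $2\delta_\emptyset(la)$.

Let $\bar q=K^{-1}\sum_jq_j(pa)$. The left side of (7) is at least $I-\exp(-\bar q/2)\ge\bar q/3$. By (6),

$$\langle\psi,q_j(pa)\psi\rangle\ge\delta_{\{j\}}(pa)/8-\delta_\emptyset(pa)/4.$$

Therefore

$$\frac1{24K}\sum_j\delta_{\{j\}}(pa)\le2p\,E_S\delta_S(a)+2p\,\delta_\emptyset(a)+2\sum_{l<p}\delta_\emptyset(la)+\frac{\delta_\emptyset(pa)}{12}. \tag{8}$$

**Averaging over $a$.** Let each coordinate of $a$ be, independently, the difference of two independent Poisson variables of mean $\nu/2$, where $\nu=(M/(pr))^2$. Then

$$E_a\,e(la\cdot x)=\exp\Big(-2\nu\sum_i\sin^2(\pi lx_i/M)\Big).$$

For $l=p$ this is at most $\exp(-8(|x|')^2/r^2)$, because $M'$ divides $M/p$. Lemma 2 then gives $E_a\delta_{\{j\}}(pa)\ge1$. For every $l$,

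$$1-E_a\,e(la\cdot x)\le20\min\big(1,\,l^2|x|^2/(pr)^2\big).$$

Substitution in (8) yields

$$\frac1{4000}\le p\,E_SE\min\Big(1,\frac{|N_S|^2}{p^2r^2}\Big)+p\,E\min\Big(1,\frac{|N_\emptyset|^2}{r^2}\Big). \tag{9}$$

If the RMS overhead is $H$, take $p=K'>K/2$. The right side of (9) is at most $3000^2\cdot3H^2/K$, so $H\ge c\sqrt K$.

If the mean overhead is $H$, sum (9) over $p=1,2,4,\dots,K'$. Use $\sum_pp\min(1,y^2/p^2)\le4y$, $\min(1,y^2)\le y$ and $\sum_pp\le2K$. This gives $(\log_2K)/4000\le3000(4H+2H)$. ∎

## WHAT IS CLAIMED

1. With ideal shared entanglement, non-communicating owners can produce additive shares of noise calibrated to the smallest database. The transcript is $\epsilon$-private against the curator for $\epsilon\le1$, and the 95% overhead is an absolute constant (Theorems 2 and 3).
2. Under $(*)$, and with decoding by addition, the optimal classical overhead is $\Theta(\sqrt K)$ (Theorem 4).
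3. Under the same conditions, entanglement gives no improvement in the order of the RMS overhead. Its optimal mean overhead is $\Theta(\log K)$ when $M\le K^{O(1)}$ (Theorems 2 and 5).
4. A family of noise laws with a zero-noise level can be shared exactly by every number of entangled owners if and only if it has a chain (Theorem 1).

## REFERENCES

[1] US Patent 8,375,030 B2, *Differentially private aggregate classifier for multiple databases*. See also M. Pathak, S. Rane, B. Raj, NIPS 2010.

[2] B. Jayaraman, L. Wang, D. Evans, Q. Gu, *Distributed learning without distress*, NeurIPS 2018.

[3] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor, *Our data, ourselves*, EUROCRYPT 2006.

[4] S. Vithana, V. Cadambe, F. Calmon, H. Jeong, *Correlated privacy mechanisms for differentially private distributed mean estimation*, arXiv:2407.03289.

[5] R. Shi, Y. Mu, H. Zhong, J. Cui, S. Zhang, *Secure multiparty quantum computation for summation and multiplication*, Sci. Rep., 2016. See also M. Hayashi and T. Koshiba on secure modulo zero-sum randomness.

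[6] D. Alabi, E. Khabiboulline, *Quantum advantage for two-party differential privacy*, arXiv:2610.02113.

[7] D. Spencer, K. Shi, E. Khabiboulline, G. Alagic, A. Gorshkov, *Differentially private quantum sensor networks*, arXiv:2607.06521.

[8] K. Chaudhuri, C. Monteleoni, A. Sarwate, *Differentially private empirical risk minimization*, JMLR, 2011.

[9] A. Rahimi, B. Recht, *Random features for large-scale kernel machines*, NIPS 2007.

[10] U. Feige, J. Kilian, M. Naor, *A minimal model for secure computation*, STOC 1994.

[11] R. Ramanathan, T. Paterek, A. Kay, P. Kurzyński, D. Kaszlikowski, *Local realism of macroscopic correlations*, Phys. Rev. Lett., 2011.

[12] M. Charikar, *Similarity estimation techniques from rounding algorithms*, STOC 2002.

[13] J. Craig, *A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations*, MILCOM 1991.

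[14] A. Broder, *On the resemblance and containment of documents*, SEQUENCES 1997.

[15] M. Hardt, K. Talwar, *On the geometry of differential privacy*, STOC 2010.
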